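# Minimizing the number of subtour constraints in the Dantzig-Fulkerson-Johnson TSP formulation is NEXP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integer program of Dantzig, Fulkerson, and Johnson (DFJ) for the TSP is usually solved with only some of its subtour elimination constraints (SECs). Vercesi and Buchanan studied the smallest number $k^*$ of SECs with which this program attains the optimal tour cost, and asked whether computing it is complete for the second level of the polynomial hierarchy. We show that deciding whether $k^*\le k$, for rational costs and $k$ in binary, is complete for nondeterministic exponential time (NEXP). Hardness holds for costs one and two, even when an optimal tour is supplied, and for points in the Euclidean plane. In both classes it is NEXP-hard even to approximate $k^*$ within a factor $n^\varepsilon$, for some $\varepsilon>0$. Polynomial-time deterministic algorithms for these tasks are therefore ruled out without any unproven assumption. For costs one and two, no exact deterministic algorithm runs in time $2^{o(n)}$. When $k$ is written in unary, the decision problem is $\Sigma_2^p$-complete. The hardness results all follow from one construction, which encodes an exponentially large hitting set problem in the subtours of a small TSP instance.

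**Key words:** Traveling Salesman Problem, Integer Programming, Computational Complexity

## 1. Introduction

Exact methods for the Traveling Salesman Problem (TSP) are commonly built on the model of Dantzig et al. (1954), with its constraints generated as they are needed. Let $G=(V,E)$ be a complete graph on $n$ vertices with edge costs $c_e\ge 0$. Write $\delta(v)$ for the edges at $v$ and $E(S)$ for the edges inside $S$. For a family $\mathcal S$ of vertex sets, each of size between $3$ and $n-3$, let

$$
\begin{aligned}
\mathrm{DFJ}(G,\mathcal S):=\min\quad & \sum_{e\in E}c_ex_e && && \text{(1a)}\\
\text{s.t.}\quad & \sum_{e\in\delta(v)}x_e=2 && \forall v\in V && \text{(1b)}\\
& \sum_{e\in E(S)}x_e\le |S|-1 && \forall S\in\mathcal S && \text{(1c)}\\
& x_e\in\{0,1\} && \forall e\in E. && \text{(1d)}
\end{aligned}
$$

Constraints (1c) are the subtour elimination constraints (SECs). When all of them are present, the value of (1) is the optimal tour cost $\mathrm{TSP}(G)$. Far fewer usually achieve this value (Miliotis 1976, Pferschy and Staněk 2017). To measure how few, Vercesi and Buchanan define

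$$k^*=\min\{|\mathcal S| : \mathrm{DFJ}(G,\mathcal S)=\mathrm{TSP}(G)\}. \tag{2}$$

They give an exact algorithm for (2), determine $k^*$ for many benchmark instances, and leave its complexity open. We write MinSEC for the problem of deciding whether $k^*\le k$, given an instance and an integer $k$ in binary.

**Question 1** *How hard is MinSEC? In particular, is it complete for the second level of the polynomial hierarchy?*

The second level is a natural guess, since we ask whether there exists a family $\mathcal S$ such that every solution of (1) is expensive. We confirm the guess when $k$ is written in unary. The problem as posed, however, is NEXP-complete. It therefore lies outside the polynomial hierarchy unless that hierarchy equals NEXP, and it provably lies outside P and NP. The reason is not the length of the answer, since $k^*$ has at most $n$ bits.

Hardness holds in two familiar classes. In a *(1,2)-instance* every cost is one or two, and for these instances we may even supply an optimal tour. In a *Euclidean instance* the vertices are integer points in the plane. The costs are their distances, either exact or rounded to the nearest integer, and our hardness results hold under both conventions.

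For (1,2)-instances we also obtain a quantitative bound: for some $\varepsilon>0$, no deterministic algorithm solves MinSEC in time $O(2^{\varepsilon n})$. Nor can either answer always be verified from a certificate in that time. One might settle for an estimate instead.

**Question 2** *How well can $k^*$ be approximated?*

The greedy algorithm for set cover comes within a factor $O(n\log n)$ in exponential time. We show that a factor $n^\varepsilon$ is NEXP-hard in both classes, for some $\varepsilon>0$.

Behind these results is a universality theorem. Vercesi and Buchanan observed that (2) is a hitting set problem of exponential size. We prove a converse. Every hitting set problem whose sets are listed by a Boolean circuit, in the sense of Section 3, occurs in a TSP instance of size polynomial in the circuit, up to an additive error of at most $n$.

**Outline.** Section 2 reviews related work and states the results that we use. Section 3 proves the universality theorem. Section 4 answers Questions 1 and 2. Section 5 lists open problems.

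## 2. Background and Literature Review

We first discuss subtour constraints and then the tools from complexity theory.

### 2.1. Subtour Constraints

A solution of (1b) and (1d) is a *2-factor*, that is, a collection of disjoint cycles covering $V$. Call it *cheap* if it costs less than $\mathrm{TSP}(G)$. A set $S$ *cuts off* a 2-factor if the 2-factor violates the SEC for $S$. A family $\mathcal S$ is feasible for (2) exactly when it cuts off every cheap 2-factor.

LEMMA 1 **(Vercesi and Buchanan, Lemma 1)**. *A set $S$ with $3\le|S|\le n-3$ cuts off a 2-factor if and only if $S$ is the union of the vertex sets of some of its cycles.*

In particular, $S$ and $V\setminus S$ cut off the same 2-factors.

The closest earlier work is that of Vercesi and Buchanan. They compute $k^*$ in polynomial time when $k^*$ is constant and the 2-factors met by their algorithm have $O(\log n)$ cycles. Kaibel and Weltge (2015) show that exponentially many inequalities are needed to exclude all non-tours in the original variables. That bound does not involve costs.

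Several other questions about the TSP are known to be complete for classes above NP. Deciding whether the optimal tour is unique is $\Delta_2^p$-complete (Papadimitriou 1984), and recognizing facets of the TSP polytope is $\mathrm D^p$-complete (Papadimitriou and Wolfe 1988). Both classes lie within the second level. Gläser and Pfetsch (2024) prove hardness results for computing small branch-and-bound trees, another measure of the size of an optimality proof.

A recent preprint (arXiv:2612.27184) reports a subexponential-time algorithm for the TSP. We do not use it. Together with our Theorem 4, it would make computing $k^*$ provably harder than solving the TSP.

### 2.2. Succinct Problems

Many NP-complete graph problems become NEXP-complete when the graph is described by a circuit (Galperin and Wigderson 1983, Papadimitriou and Yannakakis 1986). Umans (1999) studies succinct covering problems at the second level. The input to MinSEC is an ordinary cost matrix, so our task is to make its 2-factors do the work of the circuit.

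We borrow the exclusive-or gadget of Garey et al. (1976), along with their way of passing it across an edge. Our Euclidean instances represent edges by chains of points, in the spirit of Papadimitriou (1977). These gadgets were designed to control tours. Here we must control all cheap 2-factors, and also the vertex sets of their cycles.

For approximation we use the following standard consequence of $\mathrm{NEXP}=\mathrm{PCP}(\mathrm{poly},O(1))$ (Babai et al. 1991, Arora et al. 1998). It is obtained by playing the clause-versus-variable game $O(\log N)$ times in parallel (Raz 1998).

THEOREM 1 **(Two-prover games for NEXP)**. *Let $L\in\mathrm{NEXP}$. Each input $x$ of length $N$ determines answer sets $A,B$ of size $\mathrm{poly}(N)$ and a length $\ell=\mathrm{poly}(N)$. From $x$ and $\rho\in\{0,1\}^\ell$ one can compute in polynomial time two questions $s(\rho),t(\rho)$ and a nonempty set $R(\rho)\subseteq A\times B$, with the following properties. If $x\in L$, there are maps $\alpha,\beta$ such that $(\alpha(s(\rho)),\beta(t(\rho)))\in R(\rho)$ for all $\rho$. If $x\notin L$, every pair of maps satisfies this for at most a fraction $1/(32N^2)$ of the strings $\rho$.*

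## 3. From Circuits to TSP Instances

A *listing circuit* is a Boolean circuit $C$ that reads a string $w$, accepts or rejects it, and outputs $r\ge1$ nonempty bit strings $h_1(w),\dots,h_r(w)$. Each accepted $w$ lists the set

$$H_w=\{(1,h_1(w)),\dots,(r,h_r(w))\}.$$

Let $\tau(C)$ be the minimum size of a set that intersects every listed set. The size $|C|$ counts inputs, output bits, and gates of fan-in at most two. We always assume that one accepted input $w_0$ is supplied with $C$.

THEOREM 2 **(Universality)**. *From a listing circuit $C$ one can construct in polynomial time*

1. *a (1,2)-instance with $n=O(|C|)$, together with an optimal tour, and*
2. *a Euclidean instance whose size and coordinates are polynomial in $|C|$,*

*each of which satisfies $\tau(C)\le k^*\le\tau(C)+n$.*

The idea is to build a graph in which at most $n$ SECs remove every 2-factor that does not describe an accepting computation. Each remaining cheap 2-factor has one main cycle and $r$ further cycles, whose vertex sets spell out $h_1(w),\dots,h_r(w)$. Cutting it off then amounts to hitting $H_w$.

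### 3.1. A Formula for the Circuit

A *clause* $[x,y,z]$ requires exactly one of its three entries to equal one. A variable may be entered more than once. The clauses

$$[a,p,q],\qquad [b,p,q'],\qquad [q,q',u] \tag{3}$$

force $p=\mathrm{NOR}(a,b)$ and determine $q,q',u$. Indeed, if $a=b=0$, then $p=0$ would give $q=q'=1$, so $p=u=1$ and $q=q'=0$. If $a=1$, then $p=q=0$, $q'=1-b$, and $u=b$. The case $b=1$ is symmetric.

Add to $C$ an input $g$ that does not affect its outputs, and rewrite $C$ with NOR gates. Using double negations, arrange that fan-out is bounded and that every input feeds a gate. Arrange also that every output bit, and each of $r$ copies of $g$, is carried by a gate of its own.

Introduce a variable for every input and gate, and impose (3) at every gate with fresh variables $q,q',u$. Finally, impose $[o,z,z]$, where $o$ is the acceptance bit and $z$ is new. This forces $o=1$ and $z=0$. The resulting formula $\Phi$ has size $O(|C|)$, and its solutions correspond bijectively to the pairs $(w,g)$ with $w$ accepted.

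For $j=1,\dots,r$, *register* $j$ is the list of variables carrying $h_j(w)$ and the $j$th copy of $g$. The *incidence graph* has a node for each variable, clause, and register, and an edge for each occurrence of a variable. Variables have bounded degree in this graph.

For Euclidean instances we need the incidence graph to be planar. Draw it with polynomially many crossings, and regard each edge as a wire leaving its variable. Replace each crossing by a fixed planar NOR circuit whose two outputs copy its two inputs across each other (McColl 1981). The gates of this circuit can be replaced by (3) without crossings, because the incidence graph of (3) is a hexagon through $p$ with $a,b,u$ attached.

All new variables are determined by the old ones. The bijection and the bound on degrees are preserved, and the size remains polynomial.

### 3.2. Gadgets

We first build a multigraph whose choices are tied together by abstract links. We then replace the links by gadgets.

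**3.2.1. Rings and cells.** A *ring* is an even cycle whose edges are alternately *fixed edges* and *slots*. We use disjoint rings, and place each slot in exactly one *cell* of the following two kinds.

- A *toggle* consists of a slot and a parallel copy of it. Its two edges are called the 0-edge and the 1-edge.
- A *switch* consists of slots $pp'$ and $qq'$ on different rings, together with two new *cross edges* $pq$ and $p'q'$.

The cells are even cycles that partition the vertices. A *state* selects one of the two perfect matchings of every cell, and the selected edges are *used*. The used edges and the fixed edges form a 2-factor. A switch is *on* if its cross edges are used, and *off* otherwise.

There is one *main ring*, and one further ring for each clause and each register.

- Each variable has a toggle on the main ring. Its value is one when the 1-edge is used.
- Each clause has three consecutive slots on the main ring, which passes $p_1,p_1',p_2,p_2',p_3,p_3'$ in this order. The clause's own ring is $q_1q_1'q_2q_2'q_3q_3'$, and its $i$th switch has cross edges $p_iq_i$ and $p_i'q_i'$.
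- The ring of register $j$ has a toggle for each bit of $h_j$, and one more slot. A switch, called *bridge* $j$, joins this slot to a slot of the main ring.

A *link* is a pair of edges in different cells. A state is *consistent* if it uses exactly one edge of every link. For each edge of the incidence graph, we link the 1-edge of its variable to

- the slot $p_ip_i'$, if the variable is the $i$th entry of a clause;
- the 0-edge of the corresponding register toggle, if the variable is a bit of $h_j$;
- one cross edge of bridge $j$, if the variable is the $j$th copy of $g$.

Thus, in a consistent state, a clause switch is on exactly when its variable equals one. Each register toggle copies its bit. A bridge is off exactly when its copy of $g$ equals one. Let $e^*$ be the cross edge of bridge 1 that carries no link.

We also allow *repeaters*. A link $\{e,f\}$ may be replaced by two links $\{e,t\}$ and $\{t',f\}$, where $t,t'$ are the edges of a new toggle on the main ring. This imposes the same relation on $e$ and $f$, and determines the new toggle. A repeater is never placed between the three slots of a clause.

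Call a state *valid* if it is consistent and every clause has exactly one switch on. Valid states correspond bijectively to the solutions of $\Phi$, and hence to the pairs $(w,g)$ with $w$ accepted.

**3.2.2. Realizing the links.** For each link $\{e,f\}$, insert four consecutive vertices $a_1,\dots,a_4$ into $e$ and four consecutive vertices $b_1,\dots,b_4$ into $f$. Add the fixed edges $a_ib_i$ for $i=1,\dots,4$. An edge that carries several links receives a separate group of four vertices for each.

Every cell is still an even cycle, and its two perfect matchings correspond to the original two. If $e$ is used, the matching contains $a_2a_3$ and the two cell edges leading out of the group. Otherwise it contains $a_1a_2$ and $a_3a_4$. There are three cases.

- If both $e$ and $f$ are used, the 2-factor contains the cycle $a_2a_3b_3b_2$.
- If neither is used, it contains the cycle $a_1a_2b_2b_1$.
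- If only $e$ is used, it follows $a_1b_1b_2a_2a_3b_3b_4a_4$ as it passes along $e$. The situation for $f$ is symmetric.

In a consistent state, the only effect of a link is therefore to insert its vertices into the cycle that contains its used edge.

Finally, subdivide every fixed edge at least once, and call the resulting graph $W$. The subdivision vertices belong to the ring or link of their fixed edge. Every toggle carries a link, so $W$ is simple. A 2-factor of $W$ contains both edges at every subdivision vertex, so it contains a perfect matching of every cell. Hence the 2-factors of $W$ are exactly those given by states. Let $n$ be the number of vertices of $W$.

LEMMA 2 **(The 2-factors of $W$)**. *There is a family $\mathcal G$ of at most $n$ vertex sets, and there are disjoint vertex sets $U_1,\dots,U_r$, with the following properties.*

1. *Every state that is not valid is cut off by a member of $\mathcal G$.*
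2. *Every valid state with $g=0$ is a tour and uses $e^*$.*
3. *The valid state for $(w,1)$ is a 2-factor $F_w$ that avoids $e^*$ and has $r+1$ cycles. One cycle contains all vertices of the main ring. The others have vertex sets $Z_j(h_j(w))\subseteq U_j$ for $j=1,\dots,r$, where each map $Z_j$ is injective.*

*Proof.* For each link, put in $\mathcal G$ the vertex sets of the two short cycles above, including their subdivision vertices. These sets cut off all inconsistent states.

Now consider a clause in a consistent state. If none of its switches is on, its ring is a cycle of the 2-factor. This cycle has a fixed vertex set, since it carries no link.

If at least two switches are on, choose switches $i<j$ that are on, with none on between them. The segment of the main ring from $p_i'$ to $p_j$ and the segment of the clause ring from $q_i'$ to $q_j$ form a cycle with two cross edges. Its vertex set depends only on $(i,j)$. For $(i,j)=(1,3)$, it includes the vertices of the link on $p_2p_2'$.

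Adding these four sets for each clause proves part 1. Each set has at least three vertices and avoids the ring of register 1, so it defines an SEC. We have used two sets per link and four per clause. Each link has at least eight vertices and each clause ring has at least six, so $|\mathcal G|\le n$.

In a valid state, each clause ring is merged into the main ring by exactly one switch. If $g=0$, each register ring is also merged by its bridge, which proves part 2.

If $g=1$, all bridges are off and the register rings remain separate. Let $U_j$ consist of the vertices of the ring of register $j$ and of the links attached to its toggles. These sets are disjoint, because the other edge of such a link is on the main ring. The cycle of register $j$ consists of its ring and of the links at those toggles whose bit is zero. The link at its bridge lies on the main cycle, since the cross edge is unused. The vertex set of this cycle thus depends only on $h_j(w)$, and determines it. □

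### 3.3. Counting the Constraints

We now assign costs to all pairs of vertices of $W$. Only two properties of the costs matter.

LEMMA 3. *Suppose that*

(a) *every 2-factor contained in $W-e^*$ costs less than every 2-factor not contained in $W-e^*$, and*

(b) *every 2-factor not contained in $W$ costs at least as much as every 2-factor contained in $W$.*

*Then $\tau(C)\le k^*\le\tau(C)+n$.*

*Proof.* By Lemma 2, the graph $W-e^*$ contains no tour, while $W$ contains the tour for $(w_0,0)$. So (a) implies that every $F_w$ is cheap, and (b) implies that every cheap 2-factor is contained in $W$.

For the upper bound, take a minimum hitting set. Impose the SECs for $\mathcal G$ and for the sets $Z_j(h)$ with $(j,h)$ in the hitting set. A cheap 2-factor comes from a state and is not a tour. If the state is not valid, then $\mathcal G$ cuts it off. Otherwise the 2-factor is some $F_w$, and it is cut off by the set corresponding to an element that hits $H_w$.

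For the lower bound, let $\mathcal S$ be feasible for (2). By taking complements, we may assume that no member contains a chosen vertex of the main ring. Suppose that $S\in\mathcal S$ cuts off $F_w$. By Lemma 1, $S$ is a nonempty union of some of the sets $Z_j(h_j(w))$. Let $j$ be the least index with $S\cap U_j\ne\emptyset$. The sets $U_1,\dots,U_r$ are disjoint, so

$$S\cap U_j=Z_j(h_j(w)).$$

Since $Z_j$ is injective, the element $(j,h_j(w))$ is determined by $S$ alone. This one element belongs to $H_{w'}$ for every $w'$ such that $S$ cuts off $F_{w'}$. Every $F_w$ is cut off by some member of $\mathcal S$, so these elements form a hitting set of size at most $|\mathcal S|$. □

*Proof of Theorem 2, part 1.* Use the formula of size $O(|C|)$, add no repeaters, and subdivide each fixed edge once. Then $n=O(|C|)$. Give cost one to the edges of $W-e^*$ and cost two to all other pairs. The 2-factors of $W-e^*$ cost $n$, the other 2-factors of $W$ cost $n+1$, and all remaining 2-factors cost at least $n+1$. Lemma 3 applies. The state for $(w_0,0)$ is a tour of cost $n+1$, and it is optimal. □

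### 3.4. Points in the Plane

We use two freedoms in the construction. Repeaters make $W$ planar, and long subdivisions of the fixed edges give it room in the plane.

LEMMA 4. *Starting from the planar formula, one can choose repeaters in polynomial time so that $W$ is a plane graph in which every cell bounds a face. The cell lengths are at least four and are bounded by a constant.*

*Proof.* Draw a small disk around each node of the incidence graph. Its edges will be the routes of the links. In each disk, draw an arc of the main ring whose two ends lie in the same gap between consecutive links. Draw the cells of the node along this arc, so that all links leave on one side of it.

- For a variable, the 1-edge faces the links.
- For a clause, the clause ring lies on the side of the arc opposite the links.
- For a register, its ring lies on the same side as the links, with the 0-edges facing outward. The ends of the arc are placed next to the link from the bridge.

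The entries of a clause and the toggles of a register may be permuted freely. We can therefore match the cyclic order of the links at every node.

It remains to join the arcs into one ring. Make the incidence graph connected with auxiliary noncrossing edges if necessary, and choose a spanning tree. Take the boundary of a thin neighborhood of the tree and the disks. This is a simple closed curve that passes every gap at every disk and crosses each link at most twice. Cut it at the chosen gap of each disk and splice in the arc. The result is the main ring.

Wherever the main ring crosses a link, insert a repeater with one of its edges on each side of the ring. The links now cross nothing, so each can be drawn as four parallel fixed edges. Nothing has been drawn inside a cell. Each cell carries a bounded number of links, and each toggle carries at least one, which gives the bounds on the lengths. □

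LEMMA 5. *There is a constant $\sigma>0$ for which the fixed edges can be subdivided, and the vertices of $W$ placed in the plane, so that*

1. *$e^*$ has length $1+\sigma$ and every other cell edge has length $1$;*
2. *every edge of a subdivided fixed edge has length at most $1$;*
3. *every pair that is not an edge of $W$ is at distance at least $1+2\sigma$.*

*The number of vertices and the coordinates are polynomial in $|C|$, and the coordinates can be approximated in polynomial time.*

*Proof.* Before subdividing, contract each cell to a point. This gives a loopless plane multigraph $K$ of bounded degree. We first draw $K$ with polygonal edges so that

- the edges at a vertex of degree $d$ leave it at equal angles $2\pi/d$;
- no edge turns by more than a right angle at a bend;
- segments without a common endpoint are at distance at least $2$;
- every segment is longer than a constant of our choice.

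To obtain this drawing, split each vertex into a tree of degree at most three, and take an orthogonal grid drawing that preserves the embedding (Tamassia 1987). Refine the grid by a constant factor, and run the edges of $K$ in parallel along each tree to one of its nodes. Only finitely many patterns occur near these nodes. For each pattern, fix once a local drawing with equal angles and sufficiently gentle bends. Scaling by a constant gives the last two properties. The total length is polynomial.

Replace each vertex of degree $d$ by a regular $d$-gon with unit sides, whose corners lie on the $d$ outgoing segments. This polygon is the cell. Let $\rho_d=1/(2\sin(\pi/d))$ be its circumradius. Delete the parts of the segments inside the polygon. We may assume that every remaining segment has length at least $10$. Place a vertex at every bend, and divide each segment into equal pieces with lengths in $[0.9,0.99]$.

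Consider two vertices that are not adjacent in $W$.

- On the same segment, their distance is at least $1.8$.
- On different segments meeting at a bend, it is at least $0.9\sqrt2$.
- On segments without a common endpoint, it is at least $2$.
- At two corners of a cell, it is at least $\sqrt2$.

In the remaining case, they lie on different segments leaving the same cell, at distances $s\ge\rho_d$ and $t\ge\rho_d+0.9$ from its center. If $\theta\in[2\pi/d,\pi]$ is the angle between the segments, their squared distance is

$$(s-t)^2+4st\sin^2(\theta/2)\ \ge\ \frac{st}{\rho_d^2}\ \ge\ 1+\frac{0.9}{\rho_d}.$$

As $d$ is bounded, all nonadjacent pairs are at distance at least $1+\gamma$ for a constant $\gamma>0$.

Finally, write $e^*=uv$ and let $v'$ be the other neighbor of $v$ in its cell. Rotate $v$ slightly about $v'$, away from $u$. This lengthens $e^*$ and changes no other cell edge. For a sufficiently small constant rotation, the fixed edge at $v$ still has length at most one and property 3 holds. □

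*Proof of Theorem 2, part 2.* Take the placement from Lemma 5, and let $|e|$ denote length. A 2-factor $F$ has length

$$n+\sum_{e\in F}(|e|-1).$$

Only the pieces of fixed edges contribute negative terms, and every 2-factor of $W$ contains all of these pieces. Hence all 2-factors of $W-e^*$ have the same length $\lambda$. The other 2-factors of $W$ have length $\lambda+\sigma$, and every remaining 2-factor has length at least $\lambda+2\sigma$.

Multiply the coordinates by an integer $\Lambda=O(n)$ with $\Lambda\sigma\ge6n$, and move each point by at most one to an integer point. Each distance changes by at most two, and by at most a further $1/2$ if it is rounded. The cost of each 2-factor thus changes by less than $3n$. The three classes of 2-factors remain strictly ordered, so Lemma 3 applies. □

This argument does not depend on ties between costs. After doubling $\Lambda$, the conclusion also survives an arbitrary further displacement of each point by at most one.

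## 4. Complexity of the Minimum Number of SECs

We begin with the upper bounds and then apply Theorem 2.

### 4.1. Positive Results

PROPOSITION 1. *For rational costs, MinSEC is in NEXP, and it is in $\Sigma_2^p$ when $k$ is written in unary. Moreover, $k^*$ can be approximated within a factor $O(n\log n)$ in deterministic exponential time.*

*Proof.* There are at most $2^n$ SECs and at most $n!$ 2-factors. In exponential time we can list the cheap 2-factors, guess $\mathcal S$, and check that it cuts them all off. The greedy set cover algorithm on the same list has ratio at most $1+\ln n!$ (Chvátal 1979).

For the remaining claim, $k^*\le k$ holds exactly when there are a tour $T$ and a family of at most $k$ SECs such that every 2-factor satisfying them costs at least as much as $T$. For unary $k$, this is a $\Sigma_2^p$ statement. □

### 4.2. Negative Results

It is convenient to list sets of different sizes and to remove the additive error in Theorem 2. A *listing circuit with blanks* may mark some outputs $h_j(w)$ as blank, in which case they are omitted from $H_w$. We require each listed set to be nonempty.

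LEMMA 6. *From a listing circuit $C$ with blanks, one can construct in polynomial time an instance of either class in Theorem 2 and an integer $P\le\mathrm{poly}(|C|)$ such that*

$$P\,\tau(C)\le k^*<P\,(\tau(C)+1).$$

*The (1,2)-instance comes with an optimal tour and has $n=O(r|C|)$.*

*Proof.* Define a circuit $C_p$ with inputs $(i,w)$, where $i\in\{0,1\}^p$. It accepts when $C$ accepts $w$. Its $j$th output is $(0,i,h_j(w))$ if $h_j(w)$ is not blank, and $(1,i,w)$ otherwise, padded to a common length.

An element of the second kind lies in only one listed set. In a hitting set, it can be replaced by an element of the first kind from that set. Sets with different values of $i$ are disjoint. Thus $\tau(C_p)=2^p\tau(C)$.

The circuit $C_p$ has size $O(r(|C|+p))$, and Theorem 2 turns it into an instance whose size $n$ is polynomial in this quantity. Choose the least $p$ with $2^p>n$, so that $p=O(\log|C|)$, and set $P=2^p$. □

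THEOREM 3. *For rational costs, MinSEC is NEXP-complete. It is NEXP-hard for (1,2)-instances given with an optimal tour, and for Euclidean instances with polynomially bounded coordinates.*

*Proof.* Membership is Proposition 1. For hardness, let $L$ be accepted by a nondeterministic machine in time $2^{t(N)}$, where $t(N)\ge N$ is a polynomial. Let $x$ be an input of length $N$.

The standard tableau construction expresses $x\in L$ as a tiling problem on a $T\times T$ array, where $T=2^m$ and $m=O(t(N))$ (see Börger et al. 1997). The tile set $\Sigma$, with $|\Sigma|\ge2$, and the compatibility relations for neighboring tiles depend only on the machine. Each position also has a set of allowed tiles. These sets enforce the initial configuration, the borders, and acceptance in the last row. Whether a tile is allowed at a position can be tested by a circuit of size $O(m+N)$, which compares the coordinates with constants and looks up symbols of $x$.

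Take the elements $(i,j,a)$, where $(i,j)$ is a position and $a\in\Sigma$. List

- $\{(i,j,a),(i,j,a')\}$ for all $a\ne a'$;
- $\{(i,j,a),(i',j',a')\}$ for all incompatible tiles at neighboring positions;
- $\{(i,j,a)\}$ whenever $a$ is not allowed at $(i,j)$.

The complement of a hitting set contains at most one tile at each position. It can have $T^2$ elements exactly when a valid tiling exists. Hence $x\in L$ if and only if there is a hitting set of size at most $K:=(|\Sigma|-1)T^2$.

Divide the elements into $r=2|\Sigma|$ groups according to $a$ and the parity of $i+j$. Each listed set has at most one element in each group. We can therefore list the sets with one output per group, using blanks for the unused groups. The input specifies a position, two tiles, and the kind of set. Since incrementing a coordinate takes $O(m)$ gates, this circuit has size $O(m+N)$. Any set of the first kind provides an accepted input.

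By Lemma 6, $x\in L$ if and only if $k^*\le P(K+1)-1$. This bound has polynomially many bits. □

For a fixed language $L$, the number $r$ in this proof is constant. So the problem remains hard even though, after at most $n$ explicit SECs are imposed, every remaining cheap 2-factor has a bounded number of cycles.

The reduction also has linear size for (1,2)-instances, which gives an unconditional bound on running time.

THEOREM 4. *There is a constant $\varepsilon>0$ such that no deterministic algorithm solves MinSEC in time $O(2^{\varepsilon n})$ on (1,2)-instances given with an optimal tour. On these instances, neither $k^*\le k$ nor $k^*>k$ can be recognized in nondeterministic time $O(2^{\varepsilon n})$.*

*Proof.* If $L\in\mathrm{NTIME}(2^{O(N)})$, the preceding proof has $m=O(N)$ and constant $r$. It produces in polynomial time a (1,2)-instance with $n\le\kappa_LN$, for a constant $\kappa_L$.

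By the nondeterministic time hierarchy theorem (Seiferas et al. 1978), some $L_1\in\mathrm{NTIME}(2^{2N})$ is not in $\mathrm{NTIME}(2^N)$. Let $L_2$ consist of the padded descriptions of nondeterministic machines that accept their own description within $2^{2N}$ steps, where $N$ is the description's length. Then $L_2\in\mathrm{NTIME}(2^{O(N)})$. By diagonalization, its complement is not in $\mathrm{NTIME}(2^N)$.

Set $\varepsilon=1/(2\max\{\kappa_{L_1},\kappa_{L_2}\})$. A nondeterministic $O(2^{\varepsilon n})$ algorithm for $k^*\le k$ would contradict the choice of $L_1$. One for $k^*>k$ would contradict the choice of $L_2$. The deterministic claim follows. □

Vercesi and Buchanan certify lower bounds on $k^*$ with a pool of vertex partitions and an associated covering problem. Theorem 4 shows that no certification method, of this or any other form, can always be checked in subexponential time.

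We turn to Question 2. The next reduction follows the passage from two-prover games to covering problems of Lund and Yannakakis (1994). Because our sets are listed implicitly, we can afford one for every pair of subsets of answers.

THEOREM 5. *There is a constant $\varepsilon>0$ such that approximating $k^*$ within a factor $n^\varepsilon$ is NEXP-hard. This holds for (1,2)-instances given with an optimal tour, and for Euclidean instances with polynomially bounded coordinates.*

*Proof.* Apply Theorem 1 to a fixed NEXP-complete language $L$, taking $A$ and $B$ to be disjoint. The elements are the pairs $(\rho,a)$ with $\rho\in\{0,1\}^\ell$ and $a\in A\cup B$. Consider all tuples $(\rho,\rho_1,\rho_2,A',B')$ such that

$$s(\rho_1)=s(\rho),\qquad t(\rho_2)=t(\rho),\qquad A'\subseteq A,\qquad B'\subseteq B,\qquad (A'\times B')\cap R(\rho)=\emptyset.$$

For each tuple, list the set

$$\{(\rho_1,a):a\in A\setminus A'\}\ \cup\ \{(\rho_2,b):b\in B\setminus B'\}. \tag{4}$$

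It is nonempty because $R(\rho)$ is nonempty. A circuit $C$ of polynomial size lists these sets, with one output, possibly blank, for each answer. Taking $\rho_1=\rho_2=\rho$ and $A'=B'=\emptyset$ gives an accepted input.

Suppose that $x\in L$, with maps $\alpha,\beta$ as in Theorem 1. Choose $(\rho,\alpha(s(\rho)))$ and $(\rho,\beta(t(\rho)))$ for every $\rho$. A pair of answers in $R(\rho)$ cannot lie in $A'\times B'$, so these elements hit every set (4). Thus $\tau(C)\le2\cdot2^\ell$.

Now suppose that $x\notin L$, and take a hitting set of size $\mu2^\ell$. Let $A_\rho\subseteq A$ and $B_\rho\subseteq B$ be the answers that it pairs with $\rho$. For each first question $s$, let $A(s)$ be a smallest set $A_\rho$ with $s(\rho)=s$. Define $B(t)$ in the same way.

For every $\rho$, the product $A(s(\rho))\times B(t(\rho))$ meets $R(\rho)$. Otherwise, taking these two sets as $A'$ and $B'$, with the strings $\rho_1,\rho_2$ that define them, would give a set (4) that is not hit.

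The average of $|A(s(\rho))|+|B(t(\rho))|$ over $\rho$ is at most $\mu$. For at least half of the strings $\rho$, this sum is at most $2\mu$, and the product of the two sizes is at most $\mu^2$. Choose every $\alpha(s)$ and $\beta(t)$ independently and uniformly from $A(s)$ and $B(t)$. The expected fraction of successful strings is at least $1/(2\mu^2)$. Theorem 1 therefore gives $\mu\ge4N$.

By Lemma 6, we have $k^*<3P2^\ell$ if $x\in L$, and $k^*\ge4NP2^\ell$ otherwise. Since $n$ is polynomial in $N$, we have $n^\varepsilon\le N$ for a suitable constant $\varepsilon>0$ and all large $N$. An $n^\varepsilon$-approximation distinguishes the two cases. □

Since $\mathrm P\ne\mathrm{NEXP}$, no deterministic polynomial-time algorithm achieves this factor. By Proposition 1, the theorem cannot hold with $\varepsilon>1$ unless $\mathrm{EXP}=\mathrm{NEXP}$.

Last, we identify the version of the problem that does lie at the second level.

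THEOREM 6. *For rational costs and $k$ in unary, MinSEC is $\Sigma_2^p$-complete. It is $\Sigma_2^p$-hard for both classes of instances in Theorem 3.*

*Proof.* Membership is Proposition 1. We reduce from deciding $\exists x\,\forall y\ \varphi(x,y)$, where $x\in\{0,1\}^q$ and $q\ge1$.

Take the $2q$ elements $(i,b)$ with $1\le i\le q$ and $b\in\{0,1\}$, each in its own output group. List $\{(i,0),(i,1)\}$ for every $i$. For every $(x,y)$ that falsifies $\varphi$, also list $\{(i,1-x_i):1\le i\le q\}$. A circuit $C$ of polynomial size lists these sets.

A hitting set of size at most $q$ must have the form $\{(i,x_i^*):1\le i\le q\}$. It hits the set for $(x,y)$ exactly when $x^*\ne x$. So $\tau(C)\le q$ if and only if the quantified formula is true. By Lemma 6, this is equivalent to $k^*\le P(q+1)-1$. This bound is polynomial and can be written in unary. □

## 5. Conclusion

We have determined the complexity of finding the fewest SECs that certify the optimal tour cost. For rational costs, the decision problem is $\Sigma_2^p$-complete when the budget is written in unary and NEXP-complete when it is written in binary. The hardness persists for costs one and two, for points in the plane, and, in the binary case, under approximation within a small power of $n$. It comes from the fact that the subtours of a small instance can encode an arbitrary succinct hitting set problem.

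These are worst-case results, consistent with the small values of $k^*$ observed on benchmarks, and several questions remain. Our construction spends up to $n$ SECs on its gadgets, so it does not address constant budgets. Is deciding $k^*\le k$ NP-hard for some fixed $k$? Is approximation within a factor $n^{1-o(1)}$ NEXP-hard? Does the exponent in Theorem 4 remain linear in $n$ for Euclidean instances? We also leave open the question of Vercesi and Buchanan on how $k^*$ grows for random points in the unit square.

## References

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3):501–555.

*A subexponential-time algorithm for the traveling salesperson problem* (2026). Preprint, arXiv:2612.27184.

Babai L, Fortnow L, Lund C (1991) Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1(1):3–40.

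Börger E, Grädel E, Gurevich Y (1997) *The Classical Decision Problem* (Springer).

Chvátal V (1979) A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* 4(3):233–235.

Dantzig G, Fulkerson R, Johnson S (1954) Solution of a large-scale traveling-salesman problem. *Operations Research* 2(4):393–410.

Galperin H, Wigderson A (1983) Succinct representations of graphs. *Information and Control* 56(3):183–198.

Garey MR, Johnson DS, Tarjan RE (1976) The planar Hamiltonian circuit problem is NP-complete. *SIAM Journal on Computing* 5(4):704–714.

Gläser M, Pfetsch ME (2024) On computing small variable disjunction branch-and-bound trees. *Mathematical Programming* 206:145–173.

Kaibel V, Weltge S (2015) Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming* 154(1):407–425.

Lund C, Yannakakis M (1994) On the hardness of approximating minimization problems. *Journal of the ACM* 41(5):960–981.

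McColl WF (1981) Planar crossovers. *IEEE Transactions on Computers* C-30(3):223–225.

Miliotis P (1976) Integer programming approaches to the travelling salesman problem. *Mathematical Programming* 10(1):367–378.

Papadimitriou CH (1977) The Euclidean travelling salesman problem is NP-complete. *Theoretical Computer Science* 4(3):237–244.

Papadimitriou CH (1984) On the complexity of unique solutions. *Journal of the ACM* 31(2):392–400.

Papadimitriou CH, Wolfe D (1988) The complexity of facets resolved. *Journal of Computer and System Sciences* 37(1):2–13.

Papadimitriou CH, Yannakakis M (1986) A note on succinct representations of graphs. *Information and Control* 71(3):181–185.

Pferschy U, Staněk R (2017) Generating subtour elimination constraints for the TSP from pure integer solutions. *Central European Journal of Operations Research* 25(1):231–260.

Raz R (1998) A parallel repetition theorem. *SIAM Journal on Computing* 27(3):763–803.

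Seiferas JI, Fischer MJ, Meyer AR (1978) Separating nondeterministic time complexity classes. *Journal of the ACM* 25(1):146–167.

Tamassia R (1987) On embedding a graph in the grid with the minimum number of bends. *SIAM Journal on Computing* 16(3):421–444.

Umans C (1999) Hardness of approximating $\Sigma_2^p$ minimization problems. *Proceedings of the 40th Annual Symposium on Foundations of Computer Science*, 465–474.

Vercesi E, Buchanan A. The Dantzig-Fulkerson-Johnson TSP formulation is easy to solve for few subtour constraints. Manuscript.
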